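# Optimal estimation when the cases in a nested case-control study are not a random sample of the events

Claude

*Autonomous unpublished manuscript*

## Abstract

In many nested case-control (NCC) studies only some of the events become cases, and the weights proposed for these studies treat the cases as a random sample. We let case selection depend on the event time and the unmeasured biomarker in an unknown way. If every sampled control can be assayed, the events drawn as controls correct the selection bias. We give a weight with finite-sample error bounds for every cohort, matching rule and set of cases.

We then find the exact cost of an unknown selection rule in unmatched studies with independent censoring, assuming that the case fraction has a limit in $(0,1)$ at the start of follow-up. In a cohort of size $N$, the minimax mean squared error for a true positive rate is asymptotic to an explicit constant times $(\log N)/N$. Under a continuity condition, one weight attains the local minimax bound for every smooth model or accuracy parameter with a nondegenerate limit, and perturbation gives valid intervals. An estimator of the true positive rate built for random selection can be protected against arbitrary selection with no first-order loss. The worst-case error is then multiplied by $2\log\log N$, and this factor is optimal.

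Finally, if the specimens of the unselected events are lost, the minimax rate for the true positive rate is $N^{-1/4}$ under density conditions. A Cox model with bounded markers can still be estimated at rate $N^{-1/2}$ without the marker of any event, provided that the censoring times are independent and vary across subjects.

## 1 Introduction

Prospective cohorts store specimens so that new biomarkers can later be added to risk models. Because assays are expensive, the markers are often measured only on an NCC sub-cohort. Inverse probability weighting (IPW) then recovers model parameters (Samuelsen, 1997) and accuracy measures (Cai and Zheng, 2012), and perturbation supplies their variances (Cai and Zheng, 2013).

Zhou et al. (2021) studied designs in which only a fraction $\pi_1$ of the events are cases. They weight each case by $1/\pi_1$ and give weight zero to the *event controls*, the events that enter the sub-cohort only as controls. This is much less variable than Samuelsen's weight. Horvitz–Thompson weights (Zhou et al., 2022) and model-based weights (López-Nieto-Veitch et al., 2026) have since been developed for the same designs. All of these require case selection to be unrelated to the marker, given the data available on the full cohort.

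That requirement is often doubtful. Cases may be restricted to patients with confirmed pathology, or to those treated at certain hospitals. Zhou et al. (2021) themselves point to depleted and poor-quality specimens as reasons for omitting events. Each of these reasons can be associated with the marker.

In this manuscript, we ask what an NCC study can establish when the selection rule is unknown. Our starting point is Remark 2 of Zhou et al. (2021): Samuelsen's weight has mean one given the case indicators. This identity does not depend on how the cases were chosen, so the event controls are a probability sample of the omitted events. However, an early event belongs to few sampled risk sets, and its inclusion probability is close to zero. The question is how much information survives.

Suppose first that every control can be assayed. We give finite-sample upper and lower bounds that allow any matching rule and any set of cases. For unmatched designs with independent censoring and an initial case fraction in $(0,1)$, the optimal rate for the true positive rate is $\sqrt{(\log N)/N}$, with an explicit constant. Under a continuity condition, we also find the optimal limiting variance at this rate for other smooth parameters. We further show how to keep the efficiency of the Zhou et al. estimator of the true positive rate while protecting it against selection bias, and we find the exact price of doing so.

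Suppose next that omitted events cannot be assayed even as controls. Under independent censoring, the non-events still carry information. If the event and censoring densities are bounded away from zero and infinity, the optimal rate for the true positive rate becomes $N^{-1/4}$. Under a Cox model with bounded markers and varying censoring times, the rate $N^{-1/2}$ is attainable.

Several ingredients have precedents. Treating the omitted events as a second outcome is close to the secondary analysis of Kim and Kaplan (2014). Slow rates caused by vanishing probabilities appear in Woodroofe (1985), Khan and Tamer (2010) and Ma and Wang (2020). Our weight combines the multiplicity weight of Hansen and Hurwitz (1943) with truncation as in Ionides (2008), and our finite-sample lower bound is a modulus argument in the manner of Donoho (1994). To our knowledge, optimal rates and constants under unknown case selection have not been obtained before.

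Section 2 introduces the weight, its limit distribution and a perturbation procedure. Section 3 proves optimality and compares the weight with that of Zhou et al. Section 4 treats lost specimens, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Model Specification and Estimation

### 2.1 Notation

Subject $j=1,\dots,N$ has event time $T_j^\dagger$, censoring time $C_j$ and marker vector $Z_j$. Let $T_j=\min(T_j^\dagger,C_j)$ and $\delta_j=I(T_j^\dagger\le C_j)$, and let $V_{1j}\le\delta_j$ indicate that $j$ is a case. The *follow-up data* consist of $(T_j,\delta_j,V_{1j})$ and any matching variables. They are known for the full cohort. Write $\mathcal U$ for the set of events that are not cases.

The risk set $\mathscr R_i$ of case $i$ contains the other subjects with $T_k\ge T_i$ who meet the matching criteria, if any. Let $n_i=|\mathscr R_i|$. Once the cases are fixed, each case independently draws $m_i=\min(m,n_i)$ controls from $\mathscr R_i$, uniformly without replacement. Let $B_j$ be the number of times that $j$ is drawn. Its expectation given the cohort and the cases is the known number
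$$e_j=\sum_{i:\,V_{1i}=1,\ j\in\mathscr R_i}\frac{m_i}{n_i}.$$
In Sections 2 and 3, $Z_j$ is observed for every case and every control.

A class of functions is called *regular* if it is uniformly bounded, pointwise measurable and has a finite uniform entropy integral. Bounded, pointwise measurable VC classes are examples.

### 2.2 The weight and its finite-sample error

For $\tau>0$, put $a_j=1/\max(e_j,\tau)$ and
$$w_j^\circ=V_{1j}+(1-V_{1j})B_ja_j. \tag{1}$$
For coefficients $u=(u_1,\dots,u_N)$, define
$$b(u)=\sum_{j:V_{1j}=0}|u_j|(1-e_j/\tau)_+,\qquad v(u)=\sum_{j:V_{1j}=0}u_j^2e_ja_j^2 .$$
In the first theorem only the control draws are random. The cases may have been chosen by someone who knew every marker.

**Theorem 1.** *Fix any cohort with subject data $D_j$, any matching rule and any set of cases. Let $u$ and $\tau$ not depend on the control draws.*

*(a) For a regular class $\mathcal F$, there is a constant $C_{\mathcal F}$ depending only on $\mathcal F$ such that*
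$$E\sup_{f\in\mathcal F}\Big|\sum_ju_j(w_j^\circ-1)f(D_j)\Big|\le C_{\mathcal F}\{b(u)+\sqrt{v(u)}\}.$$

*(b) If $|f_j|\le1/2$, then $\sum_ju_j(w_j^\circ-1)f_j$ has second moment at most $\{b(u)^2+v(u)\}/4$. With probability at least $1-2e^{-x}$, its absolute value is at most*
$$\ell(x)=\frac{b(u)}2+\sqrt{\frac{x\,v(u)}2}+\frac{x\max_j|u_j|}{3\tau}. \tag{2}$$

*(c) Let $u$ be the indicator of a set $\mathcal J$ of non-cases. For every estimator of $\sum_{j\in\mathcal J}f_j$ based on the assayed values, there are $f_j\in\{0,1\}$ at which its mean absolute error is at least*
$$\tfrac1{13}\inf_{\tau>0}\{b(u)+\sqrt{v(u)}\}-\tfrac12\sqrt{|\mathcal J|}.$$

Part (b) gives a computable confidence interval for a full-cohort total. By (c), the best truncation is optimal for such totals up to a constant factor and a term of the size of the cohort's own sampling error.

### 2.3 IPW estimation

For the asymptotic results, there is no matching, $m$ is fixed and $\tau=N^{-1/2}$. Define the set of early omitted events
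$$\mathcal E=\{j\in\mathcal U:e_j\le1/\log N\}.$$
Our final weight $w_j$ equals $w_j^\circ$ outside $\mathcal E$. On $\mathcal E$, the weights $w_j^\circ$ are multiplied by a common factor so that they sum to $|\mathcal E|$. They are left at zero if no member of $\mathcal E$ was drawn.

Fix a prediction time $t_0$. Let $Y=I(T^\dagger\le t_0)$ and $\rho=P(Y=1)$, and let $Q$ be the law of $(Y,Z)$. With $\widehat G$ the Kaplan–Meier estimator of $G(t)=P(C\ge t)$, the censoring weight is
$$\widehat\omega_j=\delta_jI(T_j\le t_0)/\widehat G(T_j)+I(T_j>t_0)/\widehat G(t_0+).$$
We estimate $Qf=Ef(Y,Z)$ by
$$\widehat Qf=\frac{\sum_jw_j\widehat\omega_jf(Y_j,Z_j)}{\sum_jw_j\widehat\omega_j},$$
and a parameter $\theta=\Phi(Q)$ by $\widehat\theta=\Phi(\widehat Q)$.

We call $\theta$ *smooth* if, for some regular class $\mathcal F$ and some $\varphi\in\mathcal F$, the map $\Phi$ is Hadamard differentiable at $Q$ in $\ell^\infty(\mathcal F)$ with derivative $\Delta\mapsto\Delta(\varphi)$. Differentiability is needed only tangentially to the $L_2(Q)$-uniformly continuous elements. Standard examples are:

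- the true and false positive rates (TPR, FPR) and the positive and negative predictive values (PPV, NPV) of a given rule;
- the area under the ROC curve (AUC) of a given continuous score;
- the coefficients of a working time-dependent generalized linear model (Uno et al., 2007), with bounded markers, a smooth link, and a unique root of the estimating equation at which the derivative is nonsingular.

For the accuracy of a fitted model, smoothness is an additional assumption on the marker distribution.

### 2.4 Asymptotic distribution of the IPW estimators

Write $V_1=\delta W$, where $W\in\{0,1\}$ indicates that the event would be selected if observed. The function $P(W=1\mid T^\dagger,Z)$ is unknown and is not modelled. We use three conditions.

**(C1)** The subjects are independent and identically distributed, and $C$ is independent of $(T^\dagger,W,Z)$. The time $T^\dagger$ is continuous, with $P(T^\dagger\le t)>0$ for all $t>0$. Also $P(C>0)=1$ and $P(T>t_0)>0$.

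**(C2)** $P(W=1\mid T^\dagger=t)\to\pi_0\in(0,1)$ as $t\downarrow0$.

**(C3)** The law $\nu_t$ of $Z$ given $T^\dagger=t$ and $W=0$ converges in total variation to a law $\nu$ as $t\downarrow0$.

Put
$$\kappa=\frac{1-\pi_0}{m\pi_0},\qquad r_N=\sqrt{N/\log N}.$$

**Theorem 2.** *Assume (C1)–(C3), and let $\mathcal F$ be regular. Then $r_N(\widehat Q-Q)$ converges weakly in $\ell^\infty(\mathcal F)$ to a centered Gaussian process $\mathbb G$ with*
$$\operatorname{Cov}(\mathbb Gf,\mathbb Gg)=\frac\kappa2\operatorname{Cov}_\nu\{f(1,Z),g(1,Z)\}.$$
*For a smooth parameter, $r_N(\widehat\theta-\theta)$ converges to $N(0,\sigma^2)$, where*
$$\sigma^2=\frac{1-\pi_0}{2m\pi_0}\operatorname{Var}_\nu\{\varphi(1,Z)\}. \tag{3}$$

**Remark 1.** Among the early omitted events, the $k$th has $e_j\approx k/(\kappa N)$, so the variances of the weights form a harmonic series. The first $\sqrt N$ of these events can be dropped at a cost of order $N^{-1/2}$. Half of the logarithmic range remains, which explains the factor $1/2$ in (3). The FPR involves no early events. It has $\sigma^2=0$ and is estimated at rate $N^{-1/2}$, by Theorem 1.

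### 2.5 Inference via perturbation

Let $I_1,\dots,I_N$ be independent unit exponential variables. Replace each $w_j$ by $I_jw_j$, rescale the weights on $\mathcal E$ to sum to $|\mathcal E|$, and recompute the estimators. Call the results $\widehat Q^*$ and $\widehat\theta^*$.

**Proposition 1.** *Under the conditions of Theorem 2, the conditional law of $r_N(\widehat Q^*-\widehat Q)$ given the data converges in probability to the law of $\mathbb G$. For a smooth parameter with $\sigma>0$, the quantiles of $\widehat\theta^*-\widehat\theta$ give confidence intervals with asymptotically correct coverage.*

## 3 Optimality and Comparison with the Weight of Zhou et al. (2021)

No estimator can avoid the logarithm in Theorem 2 or reduce its constant.

**Theorem 3.** *Let $P$ satisfy (C1)–(C3), and let $\theta$ be smooth with $\sigma>0$. There are laws $P_{N,\lambda}$ that satisfy (C1), have the same law of $(T^\dagger,W,C)$ as $P$, and have densities relative to $P$ tending uniformly to one for bounded $\lambda$, with the following property. For every estimator $\check\theta$ and every nonnegative symmetric loss $L$ that is nondecreasing on $[0,\infty)$,*
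$$\sup_{K}\ \liminf_{N\to\infty}\ \sup_{|\lambda|\le K}E_{P_{N,\lambda}}L\big[r_N\{\check\theta-\theta(P_{N,\lambda})\}\big]\ \ge\ EL(\sigma\xi),\qquad \xi\sim N(0,1).$$
*The estimator $\widehat\theta$ attains equality when $L$ is also bounded and continuous.*

For the rest of this section, let $f(Z)\in\{0,1\}$ be a nonconstant classification rule and let $\theta=E\{f(Z)\mid Y=1\}$ be its TPR. Fix a law of $(T^\dagger,W,C)$ satisfying (C1) and (C2). Let $\mathcal P$ contain all models obtained by choosing the law of $Z$ given $(T^\dagger,W)$ arbitrarily. Condition (C3) is not imposed.

The estimator of Zhou et al. (2021) converges to $E\{WYf(Z)\}/E(WY)$. It is root-$N$ consistent under random selection, but it is inconsistent whenever $W$ and $f(Z)$ are correlated given $Y=1$. We now show that its efficiency can be kept while its inconsistency is removed.

Put $u_j=\widehat\omega_jY_j/\sum_k\widehat\omega_kY_k$, and let $\widehat\theta_R$ be
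$$\tfrac12+\sum_ju_jw_j^\circ\{f(Z_j)-\tfrac12\},$$
truncated to $[0,1]$. Let $\mathcal I$ be the interval with center $\widehat\theta_R$ and half-width $\ell(\log\log N)+1/r_N$, with $\ell$ as in (2). Given any estimator $\widehat\theta_0\in[0,1]$, define its *protected version* $\widehat\theta_P$ as the point of $\mathcal I$ nearest to $\widehat\theta_0$. This is a limited translation rule in the sense of Efron and Morris (1971). Neither construction uses the fixed law of $(T^\dagger,W,C)$.

**Theorem 4.** *Let $R_N=\dfrac{\kappa}{8\rho^2}\dfrac{\log N}N$.*

*(a) The minimax mean squared error for $\theta$ over $\mathcal P$ is $\{1+o(1)\}R_N$, and $\widehat\theta_R$ attains it.*

*(b) Uniformly over $\mathcal P$,*
$$E(\widehat\theta_P-\theta)^2\le\min\Big[E(\widehat\theta_0-\theta)^2+o(1/N),\ \ \{2+o(1)\}R_N\log\log N\Big].$$
*At any law where $\widehat\theta_0$ is root-$N$ consistent, $\widehat\theta_P=\widehat\theta_0$ with probability tending to one.*

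*(c) Let $P^\circ\in\mathcal P$ make $Z$ independent of $(T^\dagger,W,C)$, with $Ef(Z)=1/2$. Any estimator with mean squared error $O(1/N)$ at $P^\circ$ has worst-case mean squared error over $\mathcal P$ at least $\{2-o(1)\}R_N\log\log N$.*

Selection is unrelated to the marker under $P^\circ$. Thus the protected estimator has the smallest worst-case error, to first order, among all estimators that keep parametric risk under such selection. Bickel (1983) and Brown and Low (1996) established trade-offs of this kind for normal means and nonparametric estimation.

## 4 Estimation When Specimens Are Lost

Suppose now that an event that is not a case can never be assayed. Markers are observed only on cases and non-event controls. Under (C1), a subject censored at $t$ has the marker distribution of those with $T^\dagger>t$. The events can therefore be studied through their effect on the survivors.

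**Theorem 5.** *Let $\theta$ be the TPR and $\mathcal P$ the model of Section 3. Suppose that $T^\dagger$ and $C$ have densities bounded away from zero and infinity on $[0,t_1]$, for some $t_1>t_0$. When specimens are lost, some estimator has error $O_p(N^{-1/4})$ uniformly over $\mathcal P$. Moreover, for some $c>0$,*
$$\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P}P\big(|\check\theta-\theta|\ge cN^{-1/4}\big)\ge1/4 .$$

This is the rate for estimating a Lipschitz function at a point where the design density vanishes linearly (compare Gaïffas, 2005). Here the vanishing is caused by risk-set sampling.

A proportional hazards model restores the parametric rate. The idea of combining marker frequencies among survivors with marginal survival comes from the genetics of longevity (Yashin et al., 1999). We use the following condition.

**(C4)** $P(T^\dagger>t\mid Z)=\exp\{-\Lambda_0(t)e^{\beta_0^{\mathsf T}Z}\}$, where $Z$ is bounded with a nonsingular covariance matrix. There is an interval $J=[t_*,t_1]$ with $t_1\ge t_0$ such that $P(T\ge t_1)$, $P(V_1=1,T\le t_*)$ and $P(C\in J)$ are positive, and $\Lambda_0(C)$ is not constant given $C\in J$. A finite bound $K$ on $|\beta_0|$ and $\Lambda_0(t_1)$ is known.

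**Theorem 6.** *Assume (C1) and (C4). There are estimators, using only the follow-up data and the markers of non-event controls, such that*
$$|\widehat\beta-\beta_0|+\sup_{t\le t_1}|\widehat\Lambda(t)-\Lambda_0(t)|=O_p(N^{-1/2}).$$
*The same data estimate $Q$ at rate $N^{-1/2}$ uniformly over any regular class. Hence they estimate the TPR, FPR, PPV, NPV and AUC of any given score at this rate, whenever the denominators of these measures are positive.*

The estimators are constructed in Appendix D.2. The cases serve only to trigger the sampling of controls.

## 5 Discussion

Event controls are a source of noise when the cases are a random sample. Otherwise they are what keeps model-free estimation within a logarithmic factor of the parametric rate. Our results therefore favor keeping future events eligible as controls and assaying them, even when the planned analysis gives them weight zero.

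The sharp constants are proved for unmatched designs with a fixed law of follow-up. Matched designs and very rare events are covered only by Theorem 1, whose intervals are wide when few event controls are expected. Terms of order $1/N$ may be comparable to $(\log N)/N$ in cohorts of realistic size, and we have not studied the approximations numerically. The results of Section 4 rely essentially on censoring being independent of the marker.

## Appendices

We use four standard results. VW denotes van der Vaart and Wellner (1996).

**(F1)** A convex function of a sum of vectors sampled without replacement has expectation no larger than under sampling with replacement (Hoeffding, 1963; VW, Proposition A.1.9).

**(F2)** For independent pairs $(c_i,X_i)$ and a regular class, symmetrization and the entropy bound (VW, Section 2.14) give
$$E\sup_f\Big|\sum_i\{c_if(X_i)-Ec_if(X_i)\}\Big|\le C_{\mathcal F}\Big(\sum_iEc_i^2\Big)^{1/2}.$$

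**(F3)** Consider a triangular array of such sums with $Ec_if(X_i)=0$. Suppose that $\sum Ec_i^2$ is bounded, the $c_i$ satisfy Lindeberg's condition, and $\sum Ec_i^2f(X_i)g(X_i)\to\mu(fg)$ uniformly in $f,g$ for a finite measure $\mu$. Then the sums converge weakly to the Gaussian process with that covariance (VW, Theorem 2.11.1).

**(F4)** On an interval where the probability of being at risk is bounded below, $\sqrt N$ times the uniform error of a Kaplan–Meier estimator has sub-Gaussian tails (Bitouzé et al., 1999).

We also use two facts about control inclusion. Given the cohort and the cases, $p_j=P(B_j>0)$ satisfies $1-e^{-e_j}\le p_j\le e_j$. The indicators $I(B_j>0)$ are pairwise nonpositively correlated, because each case misses two given subjects with probability at most the product of the separate probabilities.

### A Proof of Theorem 1

For a non-case,
$$w_j^\circ-1=(B_j-e_j)a_j-(1-e_j/\tau)_+ .$$
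The second term contributes at most $b(u)\sup|f|$. For the first, apply (F1) to one case at a time. This replaces the controls by independent draws. A draw of a non-case $j$ contributes $u_ja_jf(D_j)$, and a draw of a case contributes zero. The expected sum of the squared coefficients is $v(u)$, so (F2) proves (a).

In (b), the independent centered terms have total variance at most $v(u)/4$ and are bounded by $\max|u_j|/\tau$. By (F1), the variance bound and Bernstein's bound on the moment generating function carry over to the actual design. This proves (b).

For (c), let sums run over $\mathcal J$. If $\sum e_j>1$, choose $\tau$ so that $s_j=\tau a_j\in(0,1]$ satisfies $\sum e_js_j^2=1$. Then
$$\sqrt{v(u)}=\frac1\tau=\frac1\tau\sum e_js_j^2,\qquad b(u)+\sqrt{v(u)}=\sum s_j .$$
If $\sum e_j\le1$, take $s_j=1$ and let $\tau\to\infty$. In both situations $\sum e_js_j^2\le1$, and $\sum s_j$ is at least the infimum in (c).

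Draw the $f_j$ independently, either from Bernoulli$(1/2)$ or from Bernoulli$(1/2+s_j/4)$. The Kullback–Leibler divergence between the two laws of the data is at most $\sum p_js_j^2/4\le1/4$. Their total variation distance is therefore at most $8^{-1/2}$. The expected totals differ by $\sum s_j/4$. Under one of the two laws, any estimator thus misses the expected total by at least
$$\tfrac18(1-8^{-1/2})\sum s_j\ge\tfrac1{13}\sum s_j$$
on average. The realized total differs from its expectation by at most $\sqrt{|\mathcal J|}/2$ on average. ∎

### B Limit distribution and perturbation

#### B.1 The follow-up data

Put $\varepsilon=1/\log N$ and $c_N=(N\log N)^{-1/2}$. Define
$$F_1(t)=P(V_1=1,T\le t),\quad F_2(t)=P(\delta=1,V_1=0,T\le t),\quad \bar e(t)=mF_1(t).$$
These functions are continuous and positive for $t>0$. By (C2),
$$dF_2=\{\kappa+o(1)\}\,d\bar e\qquad\text{as }t\downarrow0. \tag{B.1}$$
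Let $e(t)$ be the sum of $m_i/n_i$ over cases with $T_i\le t$ and $n_i>0$. Then $e_j=e(T_j)$ for every non-case.

**Lemma 1.** *Under (C1) and (C2), there are events $\Omega_N$, determined by the follow-up data and of probability $1-O(N^{-2})$, on which the following hold with nonrandom error terms.*

*(i) $|e(t)-\bar e(t)|=o(\max\{\bar e(t),\tau\})$ uniformly over $\bar e(t)\le2\varepsilon$, and $e(t_0)$ is bounded away from zero.*

*(ii) $|\mathcal E|=\{\kappa+o(1)\}N\varepsilon$, only $O(\sqrt N)$ members of $\mathcal U$ have $e_j\le\tau$, and*
$$\sum_{\mathcal E}e_ja_j^2=\{\kappa/2+o(1)\}N\log N,\qquad\sum_{\mathcal U\setminus\mathcal E}\frac1{e_j}=O(N\log\log N).$$

*(iii) The $\widehat\omega_j$ are bounded, and $N^{-1}\sum\widehat\omega_jY_j=\rho+o(1)$. Uniformly on $\mathcal E$, $T_j=o(1)$ and $\widehat\omega_j=1+o(1)$.*

*Proof.* Let $\widehat F_k$ be the empirical version of $F_k$. Apply Bernstein's inequality at points where $F_k$ is a multiple of $1/N$, and use monotonicity between them. With the stated probability,
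$$|\widehat F_k(t)-F_k(t)|\le N^{-1/8}\max\{F_k(t),\tau\}\qquad\text{for all }t\text{ and }k=1,2 .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, (F4) and Hoeffding's inequality, we may also require errors of at most $N^{-1/4}$ for the proportion at risk, for $\widehat G$ up to $t_0+$, and for $N^{-1}\sum\widehat\omega_jY_j$.

The set $\{t:\bar e(t)\le2\varepsilon\}$ shrinks to zero, so $n_i/N\to1$ uniformly for cases in it. This gives (i) and (iii).

Let $n(y)=\#\{j\in\mathcal U:e_j\le y\}$. By (i) and (B.1), $n(y)=\{\kappa+o(1)\}Ny$ uniformly for $\tau\le y\le\varepsilon$. Since $e\ge m\widehat F_1$ on $[0,t_0]$, we also have $n(y)\le CN\min(y,1)$ for all $y\ge\tau$. Integration by parts gives
$$\sum_{\mathcal E}e_ja_j^2=\int_\tau^\varepsilon\frac{n(y)}{y^2}\,dy+O(N),\qquad\sum_{\mathcal U\setminus\mathcal E}\frac1{e_j}\le\int_\varepsilon^\infty\frac{n(y)}{y^2}\,dy .$$
As $\log(\varepsilon/\tau)\sim\frac12\log N$, (ii) follows. ∎

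#### B.2 Proof of Theorem 2

We allow the law $P_N$ to vary with $N$, provided that it satisfies (C1), keeps the law of $(T^\dagger,W,C)$, and has density relative to $P$ tending uniformly to one. The centering $Q$ is then taken under $P_N$.

The full-cohort estimator, which has $w_j\equiv1$, is within $O_p(N^{-1/2})$ of $Q$ by (F2) and (F4). Add the constant function to $\mathcal F$, and note that $\mathbb G1=0$. It then suffices to prove that
$$c_N\sum_j(w_j-1)\widehat\omega_jf(Y_j,Z_j)$$
converges weakly to $\mathbb G$. We work on $\Omega_N$.

*Subjects outside $\mathcal E$.* Cases contribute nothing. A non-case with $\widehat\omega_j>0$ either lies in $\mathcal U$ or has $e_j\ge e(t_0)$. By Theorem 1(a) and Lemma 1, these terms contribute $O_p(c_N\sqrt{N\log\log N})=o_p(1)$, uniformly in $f$.

*The weights on $\mathcal E$.* Let $A=|\mathcal E|/\sum_{\mathcal E}w_j^\circ$ be the rescaling factor. By Theorem 1 and Lemma 1, $(A-1)|\mathcal E|=O_p(1/c_N)$, so $A\to1$ in probability.

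Each $B_j$ is a sum of independent indicators, so $EB_j(B_j-1)\le e_j^2$. Hence $\sum_{\mathcal E}a_j^2B_j(B_j-1)=O_p(N)$. The sum $\sum_{\mathcal E}a_j^2B_j$ has mean $\sum_{\mathcal E}e_ja_j^2$. By (F1), its variance is at most $\sum_{\mathcal E}e_ja_j^4=O(N^2\log N)$. Also $a_j^2B_j^2\le N+2a_j^2B_j(B_j-1)$. Therefore, in probability,
$$c_N^2\sum_{\mathcal E}w_j^2\to\kappa/2,\qquad c_N\max_{\mathcal E}w_j\to0. \tag{B.2}$$
The same limits hold with $|w_j-1|$ in place of $w_j$.

*Coupling.* Given the follow-up data, the markers on $\mathcal E$ are independent. By (C3) and Lemma 1(iii), their laws are uniformly within $o(1)$ of $\nu$ in total variation. Couple them, independently of the control draws, with independent $Z_j'\sim\nu$ so that $P(Z_j\ne Z_j'\mid\text{follow-up data})=o(1)$ uniformly. Put
$$\Delta_j(f)=\widehat\omega_jf(1,Z_j)-f(1,Z_j')=(\widehat\omega_j-1)f(1,Z_j)+I(Z_j\ne Z_j')\{f(1,Z_j)-f(1,Z_j')\}.$$
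Then
$$\sum_{\mathcal E}(w_j-1)\Delta_j=A\sum_{\mathcal E}(w_j^\circ-1)\Delta_j+(A-1)\sum_{\mathcal E}\Delta_j .$$
For the first sum, apply Theorem 1(a) with coefficients $\widehat\omega_j-1$ and $I(Z_j\ne Z_j')$. Both choices have $b=O(\sqrt N)$ and $v=o_p(N\log N)$. For the second, $\sum_{\mathcal E}\sup_f|\Delta_j|=o_p(|\mathcal E|)$. The display is thus $o_p(1/c_N)$ uniformly in $f$.

Write $\bar f(z)=f(1,z)-\nu f(1,\cdot)$. Since $\sum_{\mathcal E}(w_j-1)=0$, what remains is
$$c_N\sum_{\mathcal E}(w_j-1)\bar f(Z_j').$$
The $Z_j'$ are independent of the weights. Conditioning on the weights and using (B.2) and (F3) proves convergence to $\mathbb G$.

By (C3), $\nu$ is absolutely continuous with respect to the law of $Z$ given $Y=1$. As $\mathcal F$ is bounded, the paths of $\mathbb G$ are $L_2(Q)$-uniformly continuous. The delta method gives (3). ∎

#### B.3 Proof of Proposition 1

Outside $\mathcal E$, a non-case has $Ew_j^2\le1+1/e_j$. Hence $\sum_{j\notin\mathcal E}w_j^2\widehat\omega_j^2=O_p(N\log\log N)$, and (F2) shows that perturbing these weights has a negligible effect.

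On $\mathcal E$, put $g_j=\widehat\omega_jf(1,Z_j)$ and $\bar g=\sum_{\mathcal E}w_jg_j/|\mathcal E|$. Perturbation changes the weighted sum by exactly
$$\frac{|\mathcal E|}{\sum_{\mathcal E}I_jw_j}\sum_{\mathcal E}(I_j-1)w_j(g_j-\bar g).$$
The ratio tends to one by (B.2). By B.2, $\bar g\to\nu f(1,\cdot)$ uniformly in $f$. The coupling and (F2) therefore let us replace $g_j-\bar g$ by $\bar f(Z_j')$, at a cost of $o_p(1/c_N)$.

By (B.2) and (F2), $c_N^2\sum_{\mathcal E}w_j^2\bar f_1(Z_j')\bar f_2(Z_j')\to(\kappa/2)\nu(\bar f_1\bar f_2)$ in probability, uniformly in $f_1,f_2\in\mathcal F$. Now condition on everything except the $I_j$, and apply (F3) along almost surely convergent subsequences. The claim about $\widehat\theta^*$ follows from the delta method for the bootstrap (VW, Theorem 3.9.11). ∎

### C Lower bounds and the protected estimator

#### C.1 Proof of Theorem 3

Define
$$s_N(t)=\frac{c_N}{\bar e(t)}\,I\{\tau\le\bar e(t)\le\varepsilon\}.$$
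Then $\sup s_N\le(\log N)^{-1/2}$, and the support of $s_N$ shrinks to zero. Let $h=\varphi(1,\cdot)$, and give $P_{N,\lambda}$ the density
$$1+\lambda s_N(T^\dagger)(1-W)\{h(Z)-\nu_{T^\dagger}h\} \tag{C.1}$$
relative to $P$. The law of $(T^\dagger,W,C)$ is unchanged, and $C$ remains independent of the other variables. By (B.1) and $G(0+)=1$,
$$E\{s_N(T^\dagger)(1-W)\}=c_N\{\kappa+o(1)\}\log(\varepsilon/\tau)=\{\kappa/2+o(1)\}/r_N. \tag{C.2}$$
Censored subjects contribute only $o(1/r_N)$ to this expectation.

By (C3), $r_N$ times the change in $Qf$ converges to $\lambda(\kappa/2)\operatorname{Cov}_\nu\{f(1,Z),h(Z)\}$, uniformly in $f$. Smoothness gives
$$r_N\{\theta(P_{N,\lambda})-\theta(P)\}\to\lambda\sigma^2. \tag{C.3}$$

Reveal $(T_j^\dagger,W_j,C_j)$ for all subjects, which can only help an estimator. The likelihood ratio is then the product of (C.1) over the assayed subjects. We claim that, in probability,
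$$H_N=\sum_jI(B_j>0)(1-W_j)s_N(T_j^\dagger)^2\to\kappa/2. \tag{C.4}$$

Consider subjects with $W_j=0$ and $s_N(T_j^\dagger)>0$. By Lemma 1(i), $p_j=\{1+o(1)\}\bar e(T_j^\dagger)$ uniformly for those who are uncensored, and $p_j\le2\bar e(T_j^\dagger)$ for those who are censored. Since $\bar e\,s_N^2=c_Ns_N$, the mean of $H_N$ given the cohort is
$$\{1+o(1)\}\,c_N\sum_j\delta_j(1-W_j)s_N(T_j^\dagger)+o_p(1).$$
By (C.2), the sum multiplied by $c_N$ has expectation tending to $\kappa/2$. Its terms are independent, nonnegative and uniformly $o(1)$, so its variance tends to zero. By nonpositive correlation, the conditional variance of $H_N$ is at most $\sup s_N^2$ times its conditional mean. This proves (C.4).

Under $P$, given the revealed variables and the control draws, the terms $h(Z_j)-\nu_{T_j^\dagger}h$ that enter the likelihood ratio are independent, bounded and centered. Their variances tend uniformly to $\operatorname{Var}_\nu h$. A Taylor expansion, (C.4) and Lindeberg's theorem show that the log likelihood ratio equals
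$$\lambda\xi_N-\lambda^2\sigma^2/2+o_p(1),\qquad\xi_N\to N(0,\sigma^2)\text{ in law}.$$
With (C.3), the local asymptotic minimax theorem (VW, Theorem 3.11.5) gives the bound, with variance $\sigma^4/\sigma^2=\sigma^2$.

Appendix B.2 applies to $P_{N,\lambda_N}$ for every bounded sequence $\lambda_N$. The delta method then gives the limit $N(0,\sigma^2)$ for $\widehat\theta$ along every such sequence, which proves attainment. ∎

#### C.2 Proof of Theorem 4

All errors are at most one, so the complement of $\Omega_N$ contributes $O(N^{-2})$. On $\Omega_N$, Lemma 1 gives
$$b(u)=O(N^{-1/2}),\qquad v(u)=\{4+o(1)\}R_N,\qquad\max_j|u_j|/\tau=O(N^{-1/2}). \tag{C.5}$$
These quantities do not involve the markers. Let $\widetilde\theta=\sum u_jf(Z_j)$ be the full-cohort estimator. By (F4) and Hoeffding's inequality, $E(\widetilde\theta-\theta)^4=O(N^{-2})$ uniformly over $\mathcal P$.

*(a)* Theorem 1(b) and (C.5) give $E(\widehat\theta_R-\widetilde\theta)^2\le\{1+o(1)\}R_N$, which yields the upper bound. At $P^\circ$, the influence function has $\varphi(1,z)=\{f(z)-1/2\}/\rho$, so $\sigma^2=\kappa/(8\rho^2)$. Theorem 3 gives the lower bound.

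*(b)* Put $x=\log\log N$. By (C.5), the squared half-width of $\mathcal I$ is $\{2+o(1)\}R_Nx$. Together with (a), this proves the second bound and the final assertion.

Projection onto an interval satisfies
$$|\widehat\theta_P-\theta|\le\max\{|\widehat\theta_0-\theta|,\ \operatorname{dist}(\theta,\mathcal I)\}.$$
It remains to show that $E\operatorname{dist}(\theta,\mathcal I)^2=o(1/N)$. We have
$$\operatorname{dist}(\theta,\mathcal I)\le\{|\widehat\theta_R-\widetilde\theta|-\ell(x)\}_++\{|\widetilde\theta-\theta|-1/r_N\}_+ .$$
The second term has second moment at most $r_N^2E(\widetilde\theta-\theta)^4=o(1/N)$. Since $\ell$ is concave, Theorem 1(b) shows that the first term exceeds $y\,\ell'(x)$ with conditional probability at most $2e^{-x-y}$. Its second moment is therefore at most
$$4e^{-x}\ell'(x)^2=O\Big\{\frac1{\log N}\Big(\frac{R_N}x+\frac1N\Big)\Big\}=o(1/N).$$

*(c)* Fix $\eta\in(0,1)$. Define $P_N$ by (C.1), with $P=P^\circ$, $h=2f-1$ and $\lambda^2\kappa/4=(1-\eta)\log\log N$. The density still tends uniformly to one. By (C.2), the difference $d_N=\theta(P_N)-\theta(P^\circ)$ satisfies
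$$d_N^2=\{2(1-\eta)+o(1)\}R_N\log\log N .$$

Under $P_N$, given the revealed variables and the control draws, the log likelihood ratio has mean $\{1+o(1)\}\lambda^2H_N/2$ and variance $O(\lambda^2H_N)$. The law of $H_N$ does not depend on the markers, so (C.4) applies. Thus the likelihood ratio is at most $\log N$ with $P_N$-probability tending to one.

For an estimator $\check\theta$ as in (c), a change of measure and Chebyshev's inequality give
$$P_N\{|\check\theta-\theta(P^\circ)|>\eta|d_N|\}\le\frac{O(1/N)\log N}{\eta^2d_N^2}+o(1)\to0 .$$
Its mean squared error at $P_N$ is therefore at least $\{(1-\eta)^2-o(1)\}d_N^2$. Let $\eta\downarrow0$. ∎

### D Lost specimens

#### D.1 Proof of Theorem 5

Let $\gamma$ be a constant multiple of $N^{-1/4}$. By Lemma 1(i), inclusion probabilities are $O(\gamma)$ on $[0,\gamma]$, of exact order $\gamma$ on $[\gamma/2,\gamma]$, and bounded below after $t_0$. Chebyshev's inequality and nonpositive correlation give the following with probability tending to one. The number of assayed non-events is of order $N\gamma^2$ in $[0,\gamma]$, and of order $N\gamma$ in $(t_0,t_0+\gamma]$.

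Average $f(Z)$ over each of these two groups. Given the follow-up data and the draws, the terms are independent with means $E\{f(Z)\mid T^\dagger>t\}$ at $t=T_j$. This function of $t$ is Lipschitz on $[0,t_0+\gamma]$, uniformly over $\mathcal P$. The two averages therefore estimate $Ef(Z)$ and $E\{f(Z)\mid T^\dagger>t_0\}$ with error
$$O_p\{\gamma+(N\gamma^2)^{-1/2}\}=O_p(N^{-1/4}).$$
Substitute them, and the Kaplan–Meier estimator of $\rho$, into
$$\theta=\big[Ef(Z)-(1-\rho)E\{f(Z)\mid T^\dagger>t_0\}\big]/\rho .$$

For the lower bound, let $Z$ take two values, one in each class of $f$. Compare $P^\circ$ with the law under which
$$P\{f(Z)=1\mid T^\dagger,W\}=\tfrac12+\tfrac14I(T^\dagger\le\gamma,\ W=0).$$
The two TPRs differ by at least a constant times $\gamma$. The follow-up data and the markers of the cases have the same law in both models. For a subject censored at $t$, the two marker probabilities differ by $O(\gamma)I(t\le\gamma)$.

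On a set of follow-up data with probability tending to one, the conditional Kullback–Leibler divergence is thus $O(N\gamma^4)$. With a small enough constant in $\gamma$, the total variation distance is eventually at most $1/2$. Le Cam's two-point bound completes the proof. ∎

#### D.2 Proof of Theorem 6

*Construction.* Let $S(t)=P(T^\dagger>t)$, and let $\Gamma$ be the law of $C$ restricted to $J$. Put $M(dt,dz)=P(\delta=0,T\in dt,Z\in dz)$ for $t\in J$, and let $M_Z$ be its marginal in $z$. The measure $M_Z$ is equivalent to the law of $Z$.

Let $\Theta$ consist of the pairs $(\beta,\Lambda)$ with $|\beta|\le K$, $\Lambda:[0,t_1]\to[0,K]$ nondecreasing, and $\Lambda(0)=0$. Define
$$q_{\beta,\Lambda}(t,z)=\frac{\exp\{-\Lambda(t)e^{\beta^{\mathsf T}z}\}}{\int_J\exp\{-\Lambda(s)e^{\beta^{\mathsf T}z}\}\Gamma(ds)} .$$
These functions are uniformly bounded away from zero and infinity. The true function $q_0$ satisfies
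$$q_0(t,z)M_Z(dz)=P(T^\dagger>t,Z\in dz),\qquad M(dt,dz)=q_0(t,z)\Gamma(dt)M_Z(dz). \tag{D.1}$$
Hence the following two functions vanish at the true parameter:
$$A_1(t)=\int q_{\beta,\Lambda}(t,z)M_Z(dz)-S(t),\qquad 0\le t\le t_1,$$
$$A_2(t,x)=\iint I(s\le t,z\le x)\{q_{\beta,\Lambda}(s,z)\Gamma(ds)M_Z(dz)-M(ds,dz)\}.$$

Put $d(\beta,\Lambda)=\|A_1\|_\infty+\|A_2\|_\infty$. Form $\widehat d$ by replacing $S$ and $\Gamma$ with their Kaplan–Meier estimators, and $M$ with the measure $\widehat M$ that gives mass $w_j^\circ/N$ to each non-event with $T_j\in J$. Let $(\widehat\beta,\widehat\Lambda)$ minimize $\widehat d$ over $\Theta$ to within $1/N$.

*Uniform approximation.* The integrands against $\Gamma$ are bounded and monotone in time. By integration by parts and (F4), replacing $\Gamma$ by its estimator costs $O_p(N^{-1/2})$, uniformly over $\Theta$.

As functions of $z$, both $q_{\beta,\Lambda}(t,z)$ and its integrals against $\Gamma$ have uniformly bounded derivatives of each order on a cube containing the support of $Z$. Their products with orthant indicators therefore form a regular class. With probability tending to one, the $e_j$ with $T_j\in J$ are bounded away from zero. Theorem 1(a) and (F2) give $\sup_\Theta|\widehat d-d|=O_p(N^{-1/2})$.

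Consequently $d(\widehat\beta,\widehat\Lambda)=O_p(N^{-1/2})$. It remains to prove that, on $\Theta$,
$$|\beta-\beta_0|+\|\Lambda-\Lambda_0\|_\infty\le C\,d(\beta,\Lambda). \tag{D.2}$$

*The baseline hazard.* Put $\Delta=\Lambda-\Lambda_0$ and $r(z)=e^{\beta_0^{\mathsf T}z}$. At $\beta=\beta_0$, the derivative of $q$ along the segment from $\Lambda_0$ to $\Lambda$ is
$$-r(z)q(t,z)\Big\{\Delta(t)-\int\Delta(s)q(s,z)\Gamma(ds)\Big\}.$$
Integrating over $z$ and over the segment shows that $A_1(t)$, evaluated at $(\beta_0,\Lambda)$, equals
$$-c(t)\Big\{\Delta(t)-\int\Delta(s)k(t,s)\Gamma(ds)\Big\}.$$
Here $c$ and $k$ are bounded below by positive constants, uniformly over $\Theta$, and $\int k(t,s)\Gamma(ds)=1$. Such an averaging operator contracts the oscillation $\sup\Delta-\inf\Delta$ by a fixed factor less than one. Since $\Delta(0)=0$ and $A_1$ is Lipschitz in $\beta$, we obtain
$$\|\Lambda-\Lambda_0\|_\infty\le C\{d(\beta,\Lambda)+|\beta-\beta_0|\}. \tag{D.3}$$

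*The coefficient.* If (D.2) fails, then by (D.3) there are $(\beta_k,\Lambda_k)$ with $\alpha_k=|\beta_k-\beta_0|>0$ and $d(\beta_k,\Lambda_k)=o(\alpha_k)$. Pass to a subsequence along which $\alpha_k$ converges.

Suppose that its limit is positive. By Helly's theorem, a further subsequence converges pointwise to some $(\beta,\Lambda)$ with $\beta\ne\beta_0$ and $A_2=0$. Thus $q_{\beta,\Lambda}=q_0$ almost everywhere for $\Gamma\times M_Z$. By (C4) and Fubini's theorem, there are $s,s'$ with $\Lambda_0(s)\ne\Lambda_0(s')$ such that, almost surely,
$$\{\Lambda(s)-\Lambda(s')\}e^{\beta^{\mathsf T}Z}=\{\Lambda_0(s)-\Lambda_0(s')\}e^{\beta_0^{\mathsf T}Z}.$$
Then $(\beta-\beta_0)^{\mathsf T}Z$ is constant, contrary to (C4).

Suppose instead that $\alpha_k\to0$. By (D.3), along a subsequence $(\Lambda_k-\Lambda_0)/\alpha_k$ converges weak-star in $L_\infty(\Gamma)$ to some $\zeta$, and $(\beta_k-\beta_0)/\alpha_k$ converges to a unit vector $b$. Put
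$$\chi(s,z)=r(z)\{\zeta(s)+\Lambda_0(s)b^{\mathsf T}z\}.$$
The first-order expansion of $q$ has a uniform remainder $O(\alpha_k^2)$. Dividing $A_2$ by $\alpha_k$ and passing to the limit gives, for all $(t,x)$,
$$\iint I(s\le t,z\le x)\,q_0(s,z)\Big\{\chi(s,z)-\int\chi(s',z)q_0(s',z)\Gamma(ds')\Big\}\Gamma(ds)M_Z(dz)=0 .$$
So $\chi(s,z)$ is almost everywhere free of $s$. Comparing two times with different values of $\Lambda_0$ shows that $b^{\mathsf T}Z$ is constant, again contrary to (C4). This proves (D.2).

*Accuracy measures.* The plug-in function $\widehat q$ is uniformly within $O_p(N^{-1/2})$ of $q_0$. By (D.1), Theorem 1(a) and (F2), the measure $\widehat q(t,z)\widehat M_Z(dz)$ estimates $P(T^\dagger>t,Z\in dz)$ at rate $N^{-1/2}$ over any regular class. Taking $t=0$ and $t=t_0$ gives the estimator of $Q$. The listed accuracy measures are locally Lipschitz, in the uniform norm, in the two sub-distribution functions of the score. ∎

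## References

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press.

Bitouzé, D., Laurent, B., and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré B*, 35, 735–763.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 2524–2535.

Cai, T. and Zheng, Y. (2012). Evaluating prognostic accuracy of biomarkers in nested case–control studies. *Biostatistics*, 13, 89–100.

Cai, T. and Zheng, Y. (2013). Resampling procedures for making inference under nested case–control studies. *Journal of the American Statistical Association*, 108, 1532–1544.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

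Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association*, 66, 807–815.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14, 1–27.

Hansen, M. H. and Hurwitz, W. N. (1943). On the theory of sampling from finite populations. *Annals of Mathematical Statistics*, 14, 333–362.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Ionides, E. L. (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17, 295–311.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2021–2042.

Kim, R. S. and Kaplan, R. C. (2014). Analysis of secondary outcomes in nested case-control study designs. *Statistics in Medicine*, 33, 4215–4226.

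López-Nieto-Veitch, T., De Sabbata, R., Kim, R., Samuelsen, S. O., Støer, N. C., and Viallon, V. (2026). On the estimation of inclusion probabilities for weighted analyses of nested case control studies. arXiv:2601.04066.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association*, 115, 1851–1860.

Samuelsen, S. O. (1997). A pseudolikelihood approach to analysis of nested case-control studies. *Biometrika*, 84, 379–394.

Uno, H., Cai, T., Tian, L., and Wei, L. J. (2007). Evaluating prediction rules for t-year survivors with censored regression models. *Journal of the American Statistical Association*, 102, 527–537.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Annals of Statistics*, 13, 163–177.

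Yashin, A. I., De Benedictis, G., Vaupel, J. W., et al. (1999). Genes, demography, and life span: the contribution of demographic data in genetic studies on aging and longevity. *American Journal of Human Genetics*, 65, 1178–1193.

Zhou, Q. M., Wang, X., Zheng, Y., and Cai, T. (2021). A new weighting method when not all the events are selected as cases in a nested case-control study. arXiv:2104.02665.

Zhou, Q. M., Wang, X., Zheng, Y., and Cai, T. (2022). New weighting methods when cases are only a subset of events in a nested case-control study. *Biometrical Journal*, 64.
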